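# The Value of Randomization at a Fixed Encoder Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise lowers the capacity of an encoder, and so does quantization. We determine how much better a randomized encoder can be than every deterministic encoder of the same capacity $\log k$, under the cross-entropy loss with optimized decoders. The largest gain is exactly one nat, and exactly $1-2^{-b}$ nats if the encoder uses $b$ random bits. If the deterministic encoder has $s\ge0$ more nats of capacity, the largest gain is $\exp(1-e^s)$. In relative terms the gain can be much larger. Randomization can divide the excess over the Bayes risk by a factor of order $k$, and no more. Against $k+j$ deterministic representations the largest factor is of order $1+k/(j+1)$. All the upper bounds are independent of the input and label alphabets.

## I. Introduction

Randomized encoders are a standard tool of representation learning, from dropout [2] to the variational information bottleneck [3]. Vera, Piantanida and Rey Vega [1] relate their generalization gap to the mutual information between input and representation. They bound this information by the *encoder capacity*, which measures how many samples can be told apart from their representations. They regard noise injection as a natural way to keep this capacity small.

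Capacity can also be kept small without noise: a deterministic encoder with $k$ values has capacity $\log k$. To justify noise by its effect on capacity, one therefore needs it to give a lower risk than quantization does at the same capacity.

### A. Focus and Related Work

We ask: *at equal encoder capacity, how much cross-entropy can a randomized encoder save over the best deterministic one?* To our knowledge, this question has not been studied. Three lines of work are close to it.

First, the encoder capacity is the maximal leakage of the encoder [4]. Wu, Wagner and Suh [5] showed that, for costs with a staircase structure, an optimal mechanism under a leakage constraint is deterministic or a mixture of two deterministic mechanisms. Hamming distortion is treated in [6]. In these works the cost of each output symbol is prescribed, whereas a learner also chooses its decoder.

Second, channel simulation writes a randomized encoder as a mixture of deterministic ones of small entropy. The strong functional representation lemma [7] achieves the mutual information plus a logarithmic term, and the optimal constant term is now known [9]. Rejection sampling comes within one nat of the least possible entropy [8]. These results do not control the number of values of the deterministic encoders, which is what capacity counts.

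Third, minimizing a cost at fixed capacity is the linear programming relaxation of the $k$-median problem. For arbitrary costs, the rounding of Lin and Vitter [10] multiplies the number of centers by a factor logarithmic in the number of points. For metric and squared Euclidean costs, $k$ centers suffice to lose only a constant factor [12], [13]. Our cost is the relative entropy, which has no triangle inequality. Its comparison with the Hellinger distance in [14] loses a factor logarithmic in the number of points.

### B. Contributions

- Theorem 1 gives the exact worst-case difference between the two risks, as a function of the difference between the two capacities. At equal capacity it is one nat.
- Theorem 2 gives the worst-case ratio of the two excess risks, up to absolute constants. At equal capacity it is exponential in the capacity. One extra bit makes it bounded.
- Theorem 3 answers both questions when the noise is a uniform seed with $d$ values. The worst-case difference is exactly $1-1/d$, and the worst-case ratio is of order $d$.

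The upper bound of Theorem 1 adds a packing step to the classical analysis of rejection sampling; see [8]. The same constant appears in minimum entropy set cover [15]. The upper bound of Theorem 2 starts from the filtering and greedy selection of [11], [12], and replaces the triangle inequality by a random construction of decoders.

Section II sets up the problem and Section III states the results. Section IV presents two cases in which noise gains nothing and the two extremal tasks. Section V and the Appendices contain the proofs, and Section VI concludes.

### Notation and conventions

Alphabets are finite and logarithms are natural. We write $\mathcal H$ for entropy, $\mathcal D$ for relative entropy, and $\mathbf 1_y$ for the point mass at $y$. For $s,t\ge0$ let

$$\delta(s,t)=s\log(s/t)-s+t,$$

with $\delta(0,t)=t$. This function is nonnegative and homogeneous of degree one. For probability mass functions (pmfs) $p,q$ we have $\mathcal D(p\|q)=\sum_y\delta(p(y),q(y))$. The total mass of a nonnegative vector $r$ is $|r|$.

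## II. Randomized and Deterministic Representations

### A. Basic Definitions

A *task* is a joint pmf $P_{XY}$. We let $\mathcal X$ be the support of $X$ and put $p_x=P_{Y|X}(\cdot|x)$. The task may be a true distribution or the empirical distribution of a sample.

**Definition 1 (Encoder capacity [1]).** The capacity of an encoder $Q=Q_{U|X}$ is

$$\mathcal C_e(Q)=\log\sum_u\max_{x\in\mathcal X}Q(u|x).$$

The cross-entropy risk of $Q$ is minimized by the decoder $P_{Y|U}$, and then equals $\mathcal H(Y|U)$. The Bayes risk is $\mathcal H(Y|X)$.

**Definition 2 (Excess risk).** The excess risk of $Q$ is

$$\mathcal E(Q)=\mathcal H(Y|U)-\mathcal H(Y|X)=\min_{(q_u)}\mathbb E\,\mathcal D(p_X\|q_U),\tag{1}$$

where each $q_u$ ranges over the pmfs on the labels.

The learning model of [1] generates the representation as $U=f(X,Z)$, with $Z$ independent of the data. We call the encoder *$d$-seeded* if $Z$ can be taken uniform on $d$ values. Equivalently, every $Q(u|x)$ is a multiple of $1/d$.

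### B. Encoders as Fractional Clusterings

Let $\mathcal C_e(Q)\le\log k$. Give each symbol $u$ an interval of length $\max_xQ(u|x)$, and attach the pmf $q_\omega=P_{Y|U}(\cdot|u)$ to every point $\omega$ of that interval. Add a dummy interval, carrying any pmf, so that the disjoint union $\Omega$ has volume $k$.

Let $S_x\subseteq\Omega$ consist of the initial part, of length $Q(u|x)$, of the interval of each $u$. Then

$$\operatorname{vol}(S_x)=1,\qquad c_x:=\int_{S_x}\mathcal D(p_x\|q_\omega)\,d\omega<\infty,\qquad\mathbb E\,c_X=\mathcal E(Q).\tag{2}$$

If $k$ is an integer and $Q$ is $d$-seeded, then $\Omega$ splits into $kd$ *atoms* of volume $1/d$. The pmf $q_\omega$ is constant on each atom, and each $S_x$ is a union of $d$ atoms.

### C. Main Focus of this Work

We compare three quantities:

- $\mathcal E_{\rm rand}(k)$ is the infimum of $\mathcal E(Q)$ over all encoders with $\mathcal C_e(Q)\le\log k$.
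- $\mathcal E_d(k)$ is the same infimum over $d$-seeded encoders.
- $\mathcal E_{\rm det}(N)$ is the minimum over deterministic encoders with at most $N$ values.

Given pmfs $r_1,\dots,r_N$, a deterministic encoder can send each input to its best one. Hence, for any random choice of these pmfs that is independent of $X$,

$$\mathcal E_{\rm det}(N)\le\mathbb E\min_i\mathcal D(p_X\|r_i).\tag{3}$$

All our upper bounds come from (3).

## III. Sharp Bounds on the Value of Randomization

### A. The Absolute Gain

Define

$$\Gamma(\alpha)=\begin{cases}1-\log\alpha,&0<\alpha\le1,\\ e^{1-\alpha},&\alpha\ge1.\end{cases}$$

**Theorem 1 (Absolute gain).** For every task, every real $k\ge1$ and every integer $N\ge1$,

$$\mathcal E_{\rm det}(N)-\mathcal E_{\rm rand}(k)\le\Gamma(N/k).\tag{4}$$

The function $\Gamma$ is optimal at every point. If $k\to\infty$ through the integers and $N/k\to\alpha\in(0,\infty)$, then

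$$\sup_{P_{XY}}\big[\mathcal E_{\rm det}(N)-\mathcal E_{\rm rand}(k)\big]\longrightarrow\Gamma(\alpha).$$

*Proof.* See Section V-A. ∎

Thus noise is worth at most one nat at equal capacity. One extra bit of capacity reduces its worth to $1/e$ nats, and three extra bits reduce it to less than $0.001$ nats.

### B. The Relative Gain

Theorem 1 says little about an encoder whose risk is already close to the Bayes risk. There the ratio of excess risks is the appropriate comparison. Suprema of ratios are taken over tasks with a positive denominator.

**Theorem 2 (Relative gain).** For every task, every integer $N\ge1$ and every real $k\in[1,N+1)$,

$$\mathcal E_{\rm det}(N)\le\frac{26(N+1)}{N+1-k}\,\mathcal E_{\rm rand}(k).\tag{5}$$

Conversely, for all integers $1\le k\le N$,

$$\sup_{P_{XY}}\frac{\mathcal E_{\rm det}(N)}{\mathcal E_{\rm rand}(k)}\ge\frac{N+1}{33(N+1-k)}.\tag{6}$$

For $N=k$ the supremum is at least $k/8$.

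*Proof.* See Section V-B. ∎

At equal capacity the largest ratio is therefore of order $e^{\mathcal C_e}$. With one extra bit it is at most $52$.

### C. The Role of the Amount of Noise

**Theorem 3 (Finite seeds).** Let $d\ge2$. With suprema over all tasks and all integers $k\ge1$,

$$\sup\big[\mathcal E_{\rm det}(k)-\mathcal E_d(k)\big]=1-\frac1d,\qquad d\le\sup\frac{\mathcal E_{\rm det}(k)}{\mathcal E_d(k)}\le13d.$$

*Proof.* See Section V-C. ∎

A single fair coin already provides half of the largest absolute gain. In contrast, the largest relative gain grows exponentially with the number of random bits.

### D. Connections to Clustering

With $y_u=\max_xQ(u|x)$, the capacity constraint reads $Q(u|x)\le y_u$ and $\sum_uy_u\le k$. Hence $\mathcal E_{\rm rand}(k)$ is the value of the standard relaxation for clustering the points $p_x$ around $k$ freely chosen centers, with relative entropy as the cost.

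Theorems 1 and 2 say that this relaxation has additive integrality gap one nat and multiplicative integrality gap $\Theta(k)$. The second statement separates relative entropy from metric and squared Euclidean costs, whose multiplicative gaps are bounded [12], [13]. Inequality (5) separates it from arbitrary costs, since $2k$ centers give a constant factor however many points there are.

## IV. Case Studies

### A. Binary Labels

The following argument is standard for location problems on a line; compare [5].

**Proposition 1.** If there are two labels and $k$ is an integer, then $\mathcal E_{\rm det}(k)=\mathcal E_{\rm rand}(k)$.

*Proof.* Arrange $\Omega$ as $[0,k)$, in increasing order of the probability that $q_\omega$ gives to the first label. The function $\omega\mapsto\mathcal D(p_x\|q_\omega)$ is nonincreasing and then nondecreasing. Its integral over sets of volume one is therefore minimized by an interval, and the minimum is at most $c_x$.

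Draw $\theta$ uniformly from $[0,1)$ and use the pmfs at $\theta,\theta+1,\dots,\theta+k-1$. Almost surely exactly one of these points lies in that interval, and it is uniform there. Apply (3). ∎

### B. Dropout with a Visible Mask

Suppose that $Z$ can be recovered from $U=f(X,Z)$, as when dropout is applied to strictly positive deterministic activations. Then

$$e^{\mathcal C_e(Q)}=\mathbb E\,|f(\mathcal X,Z)|,\qquad\mathcal E(Q)=\mathbb E\,\mathcal E\big(f(\cdot,Z)\big),$$

where $|f(\mathcal X,z)|$ is the number of values of $f(\cdot,z)$. The function $k\mapsto\sqrt{\log k}$ is concave. Hence some frozen mask does at least as well as $Q$ for the criterion $\mathcal E+\lambda\sqrt{\mathcal C_e}$, for any given $\lambda\ge0$. The next two encoders do not reveal their seeds.

### C. Random Feature Selection

Fix integers $d\ge2$ and $k\ge1$, and a number $\rho\in(0,1)$. Let $X$ be a uniformly random $d$-element subset of $\{1,\dots,kd\}$. The label $Y$ is a superset of $X$ that includes each other element independently with probability $\rho$.

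Let $Q$ output a uniformly random element of $X$. This encoder is $d$-seeded and has capacity $\log k$. Define

$$\Gamma_d(\alpha)=\begin{cases}1-\frac1d-\log\alpha,&0<\alpha\le1,\\[1mm] \big(1-\frac1d\big)\big(\frac{d-\alpha}{d-1}\big)^d,&1\le\alpha<d.\end{cases}$$

**Proposition 2.** Fix $d$ and $\rho$. If $k\to\infty$ and $N/k\to\alpha\in(0,d)$, then

$$\liminf\big[\mathcal E_{\rm det}(N)-\mathcal E(Q)\big]\ge\Gamma_d(\alpha)-d\rho\max\{1,1/\alpha\}.$$

*Proof.* See Appendix A. ∎

**Remark 1.** Retraining the decoder is essential in our theorems. If the decoder of $Q$ is kept in this example, a deterministic encoder of finite risk must select an element of every input. It then needs at least $kd-d+1$ values. For fixed $k\ge2$ this is unbounded in $d$.

### D. Labels of Very Different Rarity

Fix integers $G>d\ge1$, $T\ge1$ and $k\ge2GT$, and let $L$ be large. The task has $T$ *main components* and $k-2GT$ further components with one input each. Every component has a private label. The other labels $a_1,\dots,a_G,b$ are shared.

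An input is specified by a *weight* and by a *profile* $\pi$, which is a pmf on the shared labels. Its probability is proportional to its weight. If its component has private label $c$, its label distribution is $(1-1/L)\mathbf 1_c+\pi/L$. The single inputs have weight one and profile $\mathbf 1_b$.

Each main component contains inputs $(i,s)$ for $1\le i\le G$ and $s\in\{0,1,2\}$, with profiles

$$\pi_{i,s}=(1-\epsilon_s)\operatorname{Unif}\{a_l:l\ne i\}+\epsilon_s\mathbf 1_b$$

and the following parameters.

| $s$ | $\epsilon_s$ | weight $W_s$ |
|---|---|---|
| $0$ | $e^{-L^5}$ | $1/\epsilon_0$ |
| $1$ | $e^{-L^3}$ | $1/(\epsilon_1L^5)$ |
| $2$ | $e^{-L}$ | $1/(\epsilon_2L^4)$ |

It also contains one input for each $d$-element set $S\subseteq\{1,\dots,G\}$, with weight $L^{-1/2}$ and profile

$$\pi_S=(1-1/L)\operatorname{Unif}\{a_l:l\notin S\}+\mathbf 1_b/L.$$

The encoder $Q$ gives each single input its own symbol. In each main component it uses separate symbols $u_{i,s}$, as follows.

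- Input $(i,0)$ goes to $u_{i,0}$.
- Input $(i,1)$ goes to $u_{i,0}$ with probability $1/d$, and otherwise to $u_{i,1}$.
- Input $(i,2)$ goes to $u_{i,2}$ with probability $1/d$, and otherwise to $u_{i,1}$.
- Input $S$ goes to $u_{i,2}$ for a uniformly random $i\in S$.

The three symbols of index $i$ contribute $1+(1-1/d)+1/d=2$ to the sum in Definition 1. Thus $Q$ is $d$-seeded and has capacity $\log k$.

**Proposition 3.** For every integer $j$ with $0\le j<T$,

$$\liminf_{L\to\infty}\frac{\mathcal E_{\rm det}(k+j)}{\mathcal E(Q)}\ge\frac{T-j}{T}\cdot\frac{d(G-d+1)}{G}.$$

*Proof.* See Appendix B. ∎

The randomized encoder serves the inputs $S$ by taking a fraction $1/d$ of a symbol away from each input $(i,1)$. A deterministic encoder with no spare symbol must take a whole symbol away from at least $G-d+1$ of them.

## V. Proofs of Theorems 1–3

For the upper bounds, fix an encoder $Q$ of capacity at most $\log k$ and use the notation of Section II-B. It suffices to prove each bound with $\mathcal E(Q)$ in place of the infimum. We will use the elementary implication

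$$r\ge wq\ \text{ pointwise}\quad\Longrightarrow\quad\mathcal D(p\|r)\le\mathcal D(p\|q)+\log(1/w).\tag{7}$$

### A. Proof of Theorem 1

Let $M=\min\{N,\lfloor k\rfloor\}$ and $j=N-M$. Let $g_n=k^{-1}(1-1/k)^{n-1}$, $n\ge1$, be the geometric pmf of mean $k$. Its entropy is at most $1+\log k$.

The positive integers can be partitioned into $M$ classes of $g$-mass exactly $1/M$. To see this, place them one at a time in $M$ bins of size $1/M$. Just before $n$ is placed, the total free room is $\sum_{l\ge n}g_l=kg_n\ge Mg_n$, so some bin can take it. Since the total mass is one, all bins are full in the limit.

Draw $\omega_1,\omega_2,\dots$ independently and uniformly from $\Omega$. Use the $j$ pmfs $q_{\omega_1},\dots,q_{\omega_j}$ together with the $M$ mixtures

$$r_i=\sum_{n\in\text{class }i}Mg_n\,q_{\omega_{j+n}}.$$

For an input $x$, let $J$ be the first index with $\omega_J\in S_x$. Then $J$ has pmf $g$, and $\omega_J$ is uniform on $S_x$. If $J\le j$, then $q_{\omega_J}$ is one of our pmfs. If $J=j+n$, it has weight $Mg_n$ in one of the mixtures. By (2), (3) and (7),

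$$\mathcal E_{\rm det}(N)-\mathcal E(Q)\le\Big(1-\frac1k\Big)^j\sum_ng_n\log\frac1{Mg_n}\le\Big(1-\frac1k\Big)^j\Big(1+\log\frac kM\Big).$$

If $N\le k$, then $j=0$ and $M=N$, which gives (4). If $N>k$, then $0\le k-M<1$, and Bernoulli's inequality gives

$$(1-1/k)^j=(1-1/k)^{N-k}(1-1/k)^{k-M}\le e^{1-N/k}\,M/k.$$

Now (4) follows from $t(1-\log t)\le1$ at $t=M/k$.

For optimality, apply Proposition 2, let $\rho\to0$, and then let $d\to\infty$. We have $\Gamma_d(\alpha)\to\Gamma(\alpha)$. ∎

### B. Proof of Theorem 2

*Selection of leaders.* Fix $\eta\in(0,1/2]$ and let

$$S'_x=\{\omega\in S_x:\mathcal D(p_x\|q_\omega)\le c_x/\eta\}.$$

By Markov's inequality, $\operatorname{vol}(S'_x)\ge1-\eta$.

Scan the inputs in nondecreasing order of $c_x$, with all of $\Omega$ initially unclaimed. If the claimed part of $S'_x$ has volume less than $\eta$ at the turn of $x$, declare $x$ a *leader*. It then claims the remaining part $B_x$ of $S'_x$. The sets $B_x$ are disjoint, and each has volume greater than $1-2\eta$.

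For every input $x$, let $A_x$ be the part of $S'_x$ that is claimed at the end of its turn. Then $\operatorname{vol}(A_x)\ge\eta$. Moreover, each $\omega\in A_x$ lies in $B_l$ for a leader $l$ with $c_l\le c_x$. Therefore

$$\mathcal D(p_x\|q_\omega)\le c_x/\eta,\qquad\mathcal D(p_l\|q_\omega)\le c_x/\eta.\tag{8}$$

*Construction of the decoders.* Take a Poisson process of unit intensity on $\Omega\times(0,\infty)$. For each leader $l$ define

$$\tilde r_l(y)=p_l(y)+\sum_{(\omega,\tau):\ \omega\in B_l}e^{-\eta\tau/2}\,\delta\big(p_l(y),q_\omega(y)\big),\qquad r_l=\frac{\tilde r_l}{|\tilde r_l|},$$

where the sum runs over the points of the process. The added mass has mean

$$\mathbb E|\tilde r_l|-1=\frac2\eta\int_{B_l}\mathcal D(p_l\|q_\omega)\,d\omega\le\frac{2c_l}\eta.\tag{9}$$

*Cost of one input.* Fix $x$. Let $(\omega,\tau)$ be the point of smallest $\tau$ with $\omega\in A_x$, and let $l$ be the leader that claimed $\omega$. Lemma 2 in Appendix C and (8) give

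$$\mathcal D(p_x\|r_l)\le\frac{2c_x}\eta+4e^{\eta\tau/2}\,\frac{c_x}\eta+|\tilde r_l|-1.$$

The time $\tau$ is exponential with rate at least $\eta$, so $\mathbb E\,e^{\eta\tau/2}\le2$.

Given $(\omega,\tau)$, the other points form a Poisson process of unit intensity outside $A_x\times(0,\tau)$. By (9), their contribution to $|\tilde r_l|-1$ has conditional mean at most $2c_x/\eta$. By (8), the selected point contributes at most $c_x/\eta$. Adding the terms,

$$\mathbb E\min_l\mathcal D(p_x\|r_l)\le(2+8+3)\frac{c_x}\eta=\frac{13c_x}\eta.\tag{10}$$

Choose $\eta$ so that $1-2\eta=k/(N+1)$. The number of leaders is less than $k/(1-2\eta)=N+1$, and hence at most $N$. Now (2), (3) and (10) give (5).

*Lower bound.* The supremum in (6) is at least one. Indeed, if $Y=X$ is uniform on $m$ values, then $\mathcal E_{\rm det}(N)\ge\log(m/N)$ and $\mathcal E_{\rm rand}(k)\le\log m$, and we may let $m\to\infty$. Here and below, (5) shows that the denominator is positive whenever the numerator is.

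Put $j=N-k$, $T=2j+1$, $d=\lfloor k/(4T)\rfloor$ and $G=2d$. If $d\ge1$, Proposition 3 bounds the supremum from below by

$$\frac{j+1}{2j+1}\cdot\frac{d+1}2.$$

This bound also holds for $d=0$, since it is then less than one. Because $d+1>k/(4T)$, it is at least $k/(32(j+1))$, and at least $k/8$ when $j=0$. Finally,

$$\max\Big\{1,\frac{k}{32(j+1)}\Big\}\ge\frac1{33}\Big(1+\frac k{j+1}\Big),$$

which is (6). ∎

### C. Proof of Theorem 3

*Absolute gain.* Let $Q$ be $d$-seeded. Partition the $kd$ atoms uniformly at random into $k$ groups of size $d$. Independently for each group, draw weights from the Dirichlet distribution with all $d$ parameters equal to $1/(d-1)$. Let $r_i$ be the corresponding mixture of the pmfs of group $i$.

Each weight has the $\operatorname{Beta}(1/(d-1),1)$ distribution, so $\mathbb P(w\le t)=t^{1/(d-1)}$. Distinct weights $w_1,\dots,w_n$ of one group satisfy

$$\mathbb P(w_1\le t,\dots,w_n\le t)\le t^{n/(d-1)}.\tag{11}$$

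Indeed, $(w_2,\dots,w_n)$ equals $1-w_1$ times a vector independent of $w_1$. Hence the conditional probability that $w_2,\dots,w_n\le t$ is nondecreasing in $w_1$. The indicator of $w_1\le t$ is nonincreasing. Chebyshev's correlation inequality and induction give (11).

Let $w_x$ be the largest weight among the $d$ atoms of $S_x$. Conditioning on the partition and using (11), we get $\mathbb P(w_x\le t)\le t^{d/(d-1)}$. Thus

$$\mathbb E\log\frac1{w_x}\le\int_0^\infty e^{-sd/(d-1)}\,ds=1-\frac1d.$$

The $kd$ weights are exchangeable and almost surely distinct, so the atom carrying $w_x$ is uniform among those of $S_x$. By (2), (3) and (7), $\mathcal E_{\rm det}(k)\le\mathcal E(Q)+1-1/d$. Proposition 2 with $N=k$ and $\rho\to0$ gives the matching lower bound.

*Relative gain.* Run the construction of Section V-B with $\eta=1/d$. Every atom of $S_x$ satisfies $\mathcal D(p_x\|q_\omega)\le dc_x$, so $S'_x=S_x$. Claimed sets are unions of atoms, so a claimed volume below $\eta$ is zero. Each leader therefore claims volume one, and there are at most $k$ leaders. Inequality (10) gives the factor $13d$.

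For the lower bound, apply Proposition 3 with $T=1$, $j=0$ and $k=2G$, and let $G\to\infty$. ∎

## VI. Summary and Further Observations

At a fixed encoder capacity, noise can do better than quantization, but by at most one nat of cross-entropy. This advantage decays doubly exponentially in the extra capacity given to the deterministic encoder. Close to the Bayes risk, noise can reduce the excess risk by a factor exponential in the capacity. Any fixed amount of extra capacity makes that factor bounded.

The constants in the absolute bounds are exact, while those in the relative bounds are not. The extremal tasks have growing label alphabets, and the task of Section IV-D has extremely small probabilities. We have not determined the worst case for a fixed sample size or for a fixed number of labels greater than two. Finally, the deterministic encoders constructed here need not belong to a prescribed architecture, and the results do not address the effect of noise on training algorithms.

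## Appendix A: Proof of Proposition 2

Let $\nu$ be the law of a random subset that includes each element independently with probability $\rho$. For any encoder with output $U$,

$$\mathcal H(Y|U)=-\mathbb E\log\nu(Y)-\Phi,\qquad\Phi:=\mathbb E\,\mathcal D\big(P_{Y|U}(\cdot|U)\,\|\,\nu\big).$$

The first term does not depend on the encoder. Under $Q$, the event $U=v$ forces $v\in Y$, so $\Phi(Q)\ge\log(1/\rho)$.

Let $f$ be a deterministic encoder with at most $N$ values. It suffices to bound $\Phi(f)-\log(1/\rho)$ from above. All $o(1)$ terms below are uniform in $f$.

*Step 1: overlaps within a cell.* Let $A$ be the cell of $f$ containing $X$. Let $X'$ be a conditionally independent draw from the same cell, and put $w_A(v)=\mathbb P(v\in X\mid A)$.

The density of $p_{x'}$ with respect to $\nu$ is $\rho^{-d}$ on supersets of $x'$, and zero elsewhere. Its mean under $p_x$ is $\rho^{-|x\cap x'|}$. Jensen's inequality, applied conditionally on $X$, therefore gives

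$$\Phi(f)\le\mathbb E\log\mathbb E\big[\rho^{-|X\cap X'|}\,\big|\,X\big].$$

For integers $0\le n\le d$ we have $\rho^{-n}\le1+n/\rho+\rho^{-d}\mathbf 1[n\ge2]$. Hence

$$\Phi(f)-\log\frac1\rho\le\mathbb E\log\Big(\rho+\sum_{v\in X}w_A(v)+\rho^{1-d}\,\mathbb P\big(|X\cap X'|\ge2\,\big|\,X\big)\Big).\tag{12}$$

A fixed pair of elements lies in $X$ with probability at most $k^{-2}$. Given $X$, the last probability in (12) is thus at most $d^2/(k^2P_X(A))$. Its mean is at most $Nd^2/k^2=o(1)$. Since $t\mapsto\log(\rho+t)$ is $1/\rho$-Lipschitz on $[0,\infty)$, this term can be dropped at a cost of $o(1)$.

*Step 2: one element dominates.* Let $V$ be an element of $X$ with the largest $w_A(v)$, with ties broken by a fixed rule. Let $\sigma$ be the second largest of these $d$ numbers. Since $\sum_vw_A(v)=d$,

$$\mathbb E\,\sigma^2\le\sum_A\sum_{v<v'}w_A(v)w_A(v')\,k^{-2}\le Nd^2/k^2=o(1).$$

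Put $\tilde w_A(v)=\mathbb P(V=v\mid A)\le w_A(v)$. Whenever $v\in X$ and $V\ne v$, we have $\sigma\ge w_A(v)$. Consequently

$$\big(w_A(v)-\tilde w_A(v)\big)^2\le w_A(v)\big(w_A(v)-\tilde w_A(v)\big)\le\mathbb E[\sigma\mid A].$$

Define $h(v)=\max_A\tilde w_A(v)$. Then $0\le h\le1$ and $\sum_vh(v)\le N$. Also,

$$\sum_{v\in X}w_A(v)\le\max_{v\in X}h(v)+\sqrt{\mathbb E[\sigma\mid A]}+d\sigma.$$

The last two terms have mean $o(1)$. So the right side of (12) is at most

$$\mathbb E\log\Big(\rho+\max_{v\in X}h(v)\Big)+o(1).$$

Replacing $X$ by $d$ independent uniform elements changes this by $o(1)$, because the integrand is bounded. Rearrange $h$ as a nondecreasing step function on $[0,1]$. We obtain

$$\Phi(f)-\log\frac1\rho\le d\int_0^1z^{d-1}\log\big(\rho+h(z)\big)\,\mathrm dz+o(1),\qquad\int_0^1h\le\frac\alpha d+o(1).\tag{13}$$

*Step 3: the one-dimensional problem.* Let $h^*(z)=\min\{1,\beta z^{d-1}\}$, with $\beta$ chosen so that $\int h^*=\alpha/d$. If $\alpha\le1$, then $\beta=\alpha$. If $\alpha>1$, then $\beta=z_0^{1-d}$ with $z_0=(d-\alpha)/(d-1)$. In both cases, direct integration gives

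$$d\int_0^1z^{d-1}\log h^*(z)\,\mathrm dz=-\Gamma_d(\alpha).$$

By concavity, $\log(\rho+h)\le\log h^*+(\rho+h-h^*)/h^*$. Furthermore,

$$\frac{z^{d-1}(h-h^*)}{h^*}\le\frac{h-h^*}\beta,\qquad\frac{z^{d-1}}{h^*}\le\max\{1,1/\alpha\}.$$

The first inequality is an equality where $h^*<1$. Elsewhere it follows from $h\le1$ and $z^{d-1}\ge1/\beta$.

Since $\int(h-h^*)\le o(1)$, substitution in (13) yields

$$\Phi(f)-\log\frac1\rho\le-\Gamma_d(\alpha)+d\rho\max\{1,1/\alpha\}+o(1).$$

This proves the proposition. ∎

## Appendix B: Proof of Proposition 3

All parameters except $L$ are fixed. Say that an input $x$ of weight $W$, decoded by the pmf $r$, *pays* $LW\,\mathcal D(p_x\|r)$. With optimal decoders, the expected total payment is the excess risk times a factor that does not depend on the encoder.

*The randomized encoder.* Decode $u_{i,s}$ by the label distribution of input $(i,s)$ in the same component. An input of profile $\pi$ sent to this symbol pays $W\,\mathcal D(\pi\|\pi_{i,s})$. The only nonzero payments are

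$$\begin{aligned}
W_1\,\mathcal D(\pi_{i,1}\|\pi_{i,0})&\le W_1\epsilon_1\log(\epsilon_1/\epsilon_0)\le1,\\
W_2\,\mathcal D(\pi_{i,2}\|\pi_{i,1})&\le W_2\epsilon_2\log(\epsilon_2/\epsilon_1)\le1/L,\\
L^{-1/2}\,\mathcal D(\pi_S\|\pi_{i,2})&\le L^{-1/2}\big(\log(2G)+1\big)\qquad(i\in S).
\end{aligned}$$

The first occurs with probability $1/d$. The single inputs are decoded exactly. So the expected total payment of $Q$ is at most $GT/d+o(1)$.

*Deterministic encoders.* Consider an encoder with at most $k+j$ cells, with any decoders. We show that it pays at least $(T-j)(G-d+1)-o(1)$. We may assume that its total payment is at most $B=GT$.

Write $\hat r=Lr$. By homogeneity of $\delta$, an input of weight $W$ and profile $\pi$, decoded by $r$, satisfies

$$W\,\delta\big(\pi(y),\hat r(y)\big)\le\text{its payment}\le B\qquad\text{for every shared label }y.\tag{14}$$

We apply (14) and Lemma 1, with $L$ large.

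*1. No cell meets two components.* Every weight is at least $L^{-1/2}$, so $\mathcal D(p_x\|r)\le BL^{-1/2}$. By Pinsker's inequality, $r$ gives probability $1-o(1)$ to the private label of the component of $x$.

*2. A cell containing $(i,s)$ contains no $(i',s')$ with $i'\ne i$, and no $S$ with $i\notin S$.* Since $\pi_{i,s}(a_i)=0$, its decoder has $\hat r(a_i)\le B/W_s\le e^{-L/2}$. Each of the other inputs has profile mass at least $1/(2G)$ on $a_i$. It would therefore pay at least

$$\frac{L^{-1/2}}{2G}\Big(\frac L2-\log(2G)-1\Big)>B.$$

*3. The inputs $(i,0)$ and $(i,2)$ lie in different cells.* The decoder of $(i,0)$ satisfies

$$\hat r(b)\le2(1+B)e^{-L^5}.\tag{15}$$

The decoder of $(i,2)$ satisfies $\log(1/\hat r(b))\le L+1+BL^4$, which is incompatible with (15).

By 1–3, each main component uses at least $2G$ cells, and each single input uses one. This accounts for $k$ cells. Hence at least $T-j$ main components use exactly $2G$ cells, namely those of their inputs $(i,0)$ and $(i,2)$. Fix such a component. Call $i$ *raised* if the decoder of $(i,2)$ has $\hat r(b)\ge e^{-L^2}$.

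*4. At least $G-d+1$ indices are raised.* The decoder of an input $S$ satisfies

$$\log\big(1/\hat r(b)\big)\le\log L+1+BL^{3/2}\le L^2.$$

By 2 and (15), $S$ shares its cell with $(i,2)$ for a raised $i\in S$. Thus every $d$-element set contains a raised index.

*5. If $i$ is raised, then $(i,1)$ pays at least $1-o(1)$.* The decoder of $(i,1)$ has

$$\hat r(b)\le2(1+BL^5)e^{-L^3}<e^{-L^2}.$$

So this input is not in the cell of $(i,2)$. By 2, it is in the cell of $(i,0)$. By (14) and (15), it pays at least

$$W_1\epsilon_1\Big(\log\frac{\epsilon_1}{\hat r(b)}-1\Big)\ge\frac{L^5-L^3-O(1)}{L^5}.$$

Summing over the raised indices of the $T-j$ components gives the claimed total. Dividing by $GT/d+o(1)$ completes the proof. ∎

## Appendix C: Auxiliary Results

**Lemma 1.** Let $s,t\ge0$ and $\delta=\delta(s,t)$. Then

$$(s-t)^2\le2\max\{s,t\}\,\delta,\qquad t\le2(s+\delta),\qquad\delta\ge s\log(s/t)-s.$$

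*Proof.* The cases with a zero argument are immediate. Otherwise, $\delta$ and its first derivative in $s$ vanish at $s=t$, and its second derivative is $1/s$. This gives the first inequality. The second follows from $\log(t/s)\le t/(2s)$, and the third from $t\ge0$. ∎

The next lemma takes the place of the triangle inequality. Its first step is a standard change of measure.

**Lemma 2.** Let $p,q,c$ be pmfs and let $0<w\le1$. Suppose that a finite vector $\tilde r$ satisfies $\tilde r(y)\ge c(y)+w\,\delta(c(y),q(y))$ for all $y$. Then

$$\mathcal D\big(p\,\big\|\,\tilde r/|\tilde r|\big)\le2\,\mathcal D(p\|q)+\frac4w\,\mathcal D(c\|q)+|\tilde r|-1.$$

*Proof.* We may assume that both divergences on the right are finite. All sums run over the support of $q$, on which $\tilde r>0$. Using $\log z\le z-1$,

$$\begin{aligned}
\mathcal D\big(p\,\big\|\,\tilde r/|\tilde r|\big)&=2\,\mathcal D(p\|q)+\sum p\log\frac{q^2}{p\,\tilde r}+\log|\tilde r|\\
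&\le2\,\mathcal D(p\|q)+\sum\Big(\frac{q^2}{\tilde r}-2q+c\Big)+|\tilde r|-1.
\end{aligned}$$

Fix a label and write $\delta=\delta(c,q)$. If $q\le c$, then $\tilde r\ge c$ and Lemma 1 bound the summand by $(q-c)^2/c\le2\delta$. If $q>c$, the summand is at most

$$\frac{(q-c)^2-w\delta(2q-c)}{c+w\delta}\le\frac{2q\delta}{w(c+\delta)}\le\frac{4\delta}w,$$

again by Lemma 1. Summing over the labels proves the claim. ∎

## References

[1] M. Vera, P. Piantanida, and L. Rey Vega, "The role of information complexity and randomization in representation learning," arXiv:1802.05355, 2018.

[2] N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, and R. Salakhutdinov, "Dropout: A simple way to prevent neural networks from overfitting," *J. Mach. Learn. Res.*, vol. 15, 2014.

[3] A. A. Alemi, I. Fischer, J. V. Dillon, and K. Murphy, "Deep variational information bottleneck," in *Proc. ICLR*, 2017.

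[4] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[5] B. Wu, A. B. Wagner, and G. E. Suh, "A case for maximal leakage as a side channel leakage metric," arXiv:2004.08035, 2020.

[6] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Optimal maximal leakage-distortion tradeoff," arXiv:2105.01033, 2021.

[7] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[8] S. Hill, F. Alajaji, T. Linder, and G. Flamich, "Rejection sampling is optimal for relative entropy coding," arXiv:2604.23076, 2026.

[9] C. T. Li, "The optimal constant for one-shot channel simulation and strong functional representation lemma," arXiv:2611.13397, 2026.

[10] J.-H. Lin and J. S. Vitter, "$\epsilon$-approximations with minimum packing constraint violation," in *Proc. STOC*, 1992.

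[11] J.-H. Lin and J. S. Vitter, "Approximation algorithms for geometric median problems," *Inf. Process. Lett.*, vol. 44, 1992.

[12] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys, "A constant-factor approximation algorithm for the $k$-median problem," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[13] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation," *J. ACM*, vol. 48, 2001.

[14] K. Chaudhuri and A. McGregor, "Finding metric structure in information theoretic clustering," in *Proc. COLT*, 2008.

[15] J. Cardinal, S. Fiorini, and G. Joret, "Tight results on minimum entropy set cover," *Algorithmica*, vol. 51, 2008.
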